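# A short proof of the first-order conditions in locally Lipschitz vector optimization with inequality and equality constraints

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider the finite-dimensional problem $\min_C f(x)$, $g(x)\in -K$, $h(x)=0$, with $f$, $g$ locally Lipschitz, $h$ of class $C^1$, and $C$, $K$ closed convex cones. Assuming that the gradients of the components of $h$ are linearly independent at the reference point, Ginchev, Guerraggio and Rocca established necessary conditions for weak efficiency and sufficient conditions for isolated minimality of order 1, both in terms of Dini derivatives. We give a short self-contained proof of their theorem. One unconstrained minimization takes care of the equality constraints, and one separation takes care of the objective and the inequality constraints together. No implicit function theorem and no reduced problem are used. The sufficient conditions are proved without the independence assumption.

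*Keywords*: vector optimization, Lipschitz data, Dini derivatives, optimality conditions, penalty function

*MSC 2020*: 90C29, 90C46, 49J52

## 1. Introduction

This note concerns local solutions of the problem

$$\min\nolimits_C f(x),\qquad g(x)\in -K,\qquad h(x)=0. \tag{1}$$

Throughout, $f\colon\mathbb R^n\to\mathbb R^m$ and $g\colon\mathbb R^n\to\mathbb R^p$ are locally Lipschitz, $h\colon\mathbb R^n\to\mathbb R^q$ is of class $C^1$, and $C\subset\mathbb R^m$, $K\subset\mathbb R^p$ are closed convex cones, whose interiors may be empty. The main result of Ginchev, Guerraggio and Rocca [5, Theorem 2] applies at a feasible point $x^0$ where $h_1'(x^0),\dots,h_q'(x^0)$ are linearly independent. It gives a multiplier condition that is necessary for $x^0$ to be weakly efficient, and whose strict form is sufficient for $x^0$ to be an isolated minimizer of order 1. We prove this theorem directly, using only compactness, Fermat's rule and the separation of a point from a convex cone.

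The problem without equality constraints is treated in [3]. In [5] the general case is reduced to that one by an elimination of variables taken from [4]. Related conditions with contingent and Hadamard derivatives are due to Jiménez and Novo [9] and to Khanh and Tuan [10]. The classical tool for equality constraints is Lyusternik's tangent space theorem [11], which Ioffe [7] approached by applying Ekeland's principle to the norm of the constraint map; see also [2, Section 7.1]. McShane [12] proved the smooth multiplier rule by minimizing a penalty function with a quadratic proximal term, and this method is continued in [6] and [8]. Section 3 combines the ideas of Ioffe and McShane. The limit passage in normalized multipliers and the compactness argument for sufficiency in Section 4 are standard devices. The contribution of this note is their arrangement into a short complete proof, which is compared with the other routes in Section 5.

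## 2. Preliminaries

The notions below do not depend on the choice of norms, so we use Euclidean ones. The positive polar of a cone $M$ is $M'=\{\zeta:\langle\zeta,a\rangle\ge0\text{ for all }a\in M\}$. For a point $x^0$ that is feasible for (1) we put

$$K'[-g(x^0)]=\{\eta\in K':\langle\eta,g(x^0)\rangle=0\}.$$

A feasible point $x^0$ is a *$w$-minimizer* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all feasible $x$ near $x^0$. It is an *$i$-minimizer* if there is $A>0$ such that

$$d\big(f(x)-f(x^0),-C\big)\ge A\|x-x^0\|\quad\text{for all feasible $x$ near $x^0$}, \tag{2}$$

where $d$ is the distance from a point to a set. The scalar version of this notion appears in [1]. In [5], (2) is written with the oriented distance $D(y,-C)=d(y,-C)-d(y,\mathbb R^m\setminus(-C))$, which is finite only for $C\ne\mathbb R^m$. For such $C$ the two definitions agree: $D(\cdot,-C)$ and $d(\cdot,-C)$ both vanish at $0$, and they coincide wherever either is positive.

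Put $\Phi=(f,g)$. The *Dini derivative* $\Phi'_u(x^0)$, written $(f(x^0),g(x^0))'_u$ in [5], is the set of all limits of $t_k^{-1}(\Phi(x^0+t_ku)-\Phi(x^0))$ along sequences $t_k\to0^+$.

Two standard facts will be used.

**(L)** *If $t_k\to0^+$ and $u^k\to u$, then the sequences*

$$\frac{\Phi(x^0+t_ku^k)-\Phi(x^0)}{t_k}\qquad\text{and}\qquad\frac{\Phi(x^0+t_ku)-\Phi(x^0)}{t_k}$$

*are bounded, and their difference tends to $0$.*

Indeed, let $\lambda$ be a Lipschitz constant of $\Phi$ near $x^0$. For large $k$ the second quotient has norm at most $\lambda\|u\|$, and the difference has norm at most $\lambda\|u^k-u\|$.

**(S)** *If $M$ is a closed convex cone in a Euclidean space and $a\notin-\operatorname{int}M$, then $\langle\zeta,a\rangle\ge0$ for some unit vector $\zeta\in M'$. If $a\notin-M$, the inequality can be made strict.*

For $a\notin-M$ take $\zeta=(a-b)/\|a-b\|$, where $b$ is the point of $-M$ nearest to $a$. Every $a\notin-\operatorname{int}M$ is a limit of points outside $-M$, and a cluster point of their unit vectors serves for $a$. This argument does not require $\operatorname{int}M\neq\emptyset$.

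## 3. The equality constraints

The following lemma is the form of Lyusternik's theorem that we need.

**Lemma 1.** *Let $h\in C^1$, $h(x^0)=0$, and let $h_1'(x^0),\dots,h_q'(x^0)$ be linearly independent. If $h'(x^0)u=0$ and $t_k\to0^+$, then there are $u^k\to u$ such that $h(x^0+t_ku^k)=0$ for all large $k$.*

*Proof.* The continuous function

$$\varphi_k(v)=\|v-u\|^2+\frac1{t_k}\,\|h(x^0+t_kv)\|$$

tends to $+\infty$ as $\|v\|\to\infty$, so it attains its minimum over $\mathbb R^n$ at some $u^k$. We have

$$\|u^k-u\|^2\le\varphi_k(u^k)\le\varphi_k(u)\to\|h'(x^0)u\|=0.$$

Hence $u^k\to u$ and $x^k:=x^0+t_ku^k\to x^0$. If $h(x^k)\ne0$, then $\varphi_k$ is differentiable at $u^k$, and Fermat's rule gives

$$h'(x^k)^{\top}\mu^k=2(u-u^k),\qquad\text{where }\mu^k=\frac{h(x^k)}{\|h(x^k)\|}.$$

If this happened for infinitely many $k$, a cluster point $\mu$ of the $\mu^k$ would satisfy $\|\mu\|=1$ and $h'(x^0)^\top\mu=0$, contrary to linear independence. $\square$

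## 4. The problem with both kinds of constraints

The next statement is Theorem 2 of [5], except that linear independence is assumed only in its first half.

**Theorem 1.** *Let $x^0$ be feasible for* (1), *where $f$, $g$ are locally Lipschitz, $h\in C^1$, and $C$, $K$ are closed convex cones.*

(Necessary Conditions) *If $h_1'(x^0),\dots,h_q'(x^0)$ are linearly independent and $x^0$ is a $w$-minimizer, then every $u\in\ker h'(x^0)\setminus\{0\}$ satisfies*

$$\mathbb N'\qquad\begin{cases}\forall\,(y^0,z^0)\in\Phi'_u(x^0)\ \ \exists\,(\xi^0,\eta^0)\in C'\times K'[-g(x^0)]:\\ (\xi^0,\eta^0)\ne(0,0)\ \text{ and }\ \langle\xi^0,y^0\rangle+\langle\eta^0,z^0\rangle\ge0.\end{cases}$$

(Sufficient Conditions) *If every $u\in\ker h'(x^0)\setminus\{0\}$ satisfies*

$$\mathbb S'\qquad\begin{cases}\forall\,(y^0,z^0)\in\Phi'_u(x^0)\ \ \exists\,(\xi^0,\eta^0)\in C'\times K'[-g(x^0)]:\\ (\xi^0,\eta^0)\ne(0,0)\ \text{ and }\ \langle\xi^0,y^0\rangle+\langle\eta^0,z^0\rangle>0,\end{cases}$$

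*then $x^0$ is an $i$-minimizer.*

*Proof. Necessary Conditions.* Let $h'(x^0)u=0$, and let $(y^0,z^0)\in\Phi'_u(x^0)$ be attained along $t_k\to0^+$. Take $u^k$ from Lemma 1 and put $x^k=x^0+t_ku^k$. By (L),

$$\frac1{t_k}\big(f(x^k)-f(x^0),\ g(x^k)-g(x^0)\big)\to(y^0,z^0). \tag{3}$$

For large $k$ we have $h(x^k)=0$, and therefore

$$\big(f(x^k)-f(x^0),\ g(x^k)\big)\notin-\operatorname{int}(C\times K).$$

Otherwise there would be feasible points $x^k$ arbitrarily close to $x^0$ with $f(x^k)-f(x^0)\in-\operatorname{int}C$. By (S) there are unit vectors $(\xi^k,\eta^k)\in C'\times K'$ with $\langle\xi^k,f(x^k)-f(x^0)\rangle+\langle\eta^k,g(x^k)\rangle\ge0$. Since $-g(x^0)\in K$, this gives

$$\langle\xi^k,f(x^k)-f(x^0)\rangle+\langle\eta^k,g(x^k)-g(x^0)\rangle\ \ge\ \langle\eta^k,-g(x^0)\rangle\ \ge\ 0. \tag{4}$$

Along a subsequence, $(\xi^k,\eta^k)$ converges to a unit vector $(\xi^0,\eta^0)\in C'\times K'$. The left side of (4) tends to $0$, so $\langle\eta^0,g(x^0)\rangle=0$, that is, $\eta^0\in K'[-g(x^0)]$. Dividing (4) by $t_k$ and using (3), we obtain $\langle\xi^0,y^0\rangle+\langle\eta^0,z^0\rangle\ge0$.

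*Sufficient Conditions.* Suppose that $x^0$ is not an $i$-minimizer. Then there are feasible points $x^k\to x^0$ with

$$d\big(f(x^k)-f(x^0),-C\big)<\frac{t_k}{k},\qquad\text{where }t_k=\|x^k-x^0\|.$$

In particular $t_k>0$. Passing to a subsequence, we may assume that $(x^k-x^0)/t_k$ converges to a unit vector $u$ and, by (L), that (3) holds with some $(y^0,z^0)\in\Phi'_u(x^0)$. Moreover, $h'(x^0)u=\lim t_k^{-1}(h(x^k)-h(x^0))=0$.

Let $(\xi,\eta)\in C'\times K'[-g(x^0)]$ be arbitrary. As $\xi$ is nonpositive on $-C$ and $\eta$ is nonpositive on $-K$,

$$\langle\xi,f(x^k)-f(x^0)\rangle\le\|\xi\|\,\frac{t_k}{k},\qquad\langle\eta,g(x^k)-g(x^0)\rangle=\langle\eta,g(x^k)\rangle\le0.$$

Adding, dividing by $t_k$ and passing to the limit gives $\langle\xi,y^0\rangle+\langle\eta,z^0\rangle\le0$. Thus $\mathbb S'$ fails for $u$. $\square$

**Remark.** The converse of the Sufficient Conditions, noted in [5] under a constraint qualification, follows from the same facts. Assume the qualification in this form:

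> Whenever $u\in\ker h'(x^0)$, $t_k\to0^+$ and $t_k^{-1}(g(x^0+t_ku)-g(x^0))\to z^0$, with $\langle\eta,z^0\rangle\le0$ for all $\eta\in K'[-g(x^0)]$, there are $u^k\to u$ such that $x^0+t_ku^k$ is feasible for large $k$.

The qualification $\mathbb Q(x^0)$ of [5] supplies such points, expressed there through the implicit function.

Let $x^0$ be an $i$-minimizer, $u\in\ker h'(x^0)\setminus\{0\}$ and $(y^0,z^0)\in\Phi'_u(x^0)$. If $\langle\eta^0,z^0\rangle>0$ for some $\eta^0\in K'[-g(x^0)]$, take $\xi^0=0$. Otherwise apply (2) at the feasible points $x^0+t_ku^k$ and divide by $t_k$. By (L) this gives $d(y^0,-C)\ge A\|u\|>0$. Then (S) provides $\xi^0\in C'$ with $\langle\xi^0,y^0\rangle>0$, and we take $\eta^0=0$. In both cases $\mathbb S'$ holds.

The two halves of the theorem do differ in their need for linear independence.

**Example 1.** Let $n=3$, $m=p=1$, $q=2$, $C=K=\mathbb R_+$, $g\equiv-1$, $h(x)=(x_3,\ x_3-x_1x_2)$ and $x^0=0$. The feasible set is the union of the first two coordinate axes. The gradients $h_1'(0)$ and $h_2'(0)$ coincide, $\ker h'(0)=\{u:u_3=0\}$, and $K'[-g(0)]=\{0\}$.

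For $f(x)=|x_1|+|x_2|+x_3$, condition $\mathbb S'$ holds with $(\xi^0,\eta^0)=(1,0)$ for every nonzero $u$ in the kernel. Hence $0$ is an $i$-minimizer by Theorem 1.

For $f(x)=|x_1-x_2|-\min(|x_1|,|x_2|)$ we have $f(x)=\|x\|$ on the feasible set, so $0$ is a $w$-minimizer. However, $u=(1,1,0)$ gives $(y^0,z^0)=(-1,0)$, and $\mathbb N'$ fails. So independence cannot be omitted from the Necessary Conditions.

## 5. Comparison with other proofs

The proof in [5] chooses a basis adapted to $\ker h'(x^0)$, solves $h=0$ by the implicit function theorem, and computes the derivative of the solution. It then quotes from [4] that minimizers of (1) correspond to those of a reduced problem, and from [3] the optimality conditions for that problem. Finally, it carries the Dini derivatives back to the original variables. None of these steps occurs above. The theorem of [3] is not assumed, and its necessary and sufficient conditions are the case $q=0$ of Theorem 1.

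One can shorten the argument of [5] by citing Lyusternik's theorem, but the work then lies in the proof of that theorem. The usual proofs use the implicit function theorem, a Newton-type iteration, or Ekeland's principle as in [7] and [2]. On the last route one first establishes metric regularity near $x^0$, working with a perturbation that is nonsmooth at the minimum point, and then deduces the tangent directions. In Lemma 1 the minimization takes place directly in the space of directions, and the perturbation $\|v-u\|^2$ is smooth and coercive. This one term gives the existence of $u^k$, the convergence $u^k\to u$, and an equation to which linear independence applies. There is no neighbourhood to choose, no right inverse of $h'(x^0)$, and no regularity constant.

The penalty proofs in [12] and [6] include the objective in the minimized function and differentiate it, so they require smooth data. Ivanov [8] admits a Lipschitz scalar objective, with Hadamard differentiable constraints, and first proves that a penalty is exact. Here $f$ and $g$ do not enter $\varphi_k$, and their Lipschitz property is used only through (L).

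Finally, we separate at the points $x^k$ and pass to the limit afterwards. There is then no need to describe the tangent cone of $-K$ at $g(x^0)$, to prove that some direction is feasible for $g$, or to treat cones with empty interior separately. Complementary slackness and the multiplier inequality both come from (4), the first before division by $t_k$ and the second after it.
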